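# The Capacity Region of Gaussian Broadcast Wiretap Channels with Asymmetric Side Information: Ordered Input Gains and Informed Stronger Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a vector Gaussian broadcast channel with two legitimate receivers, an eavesdropper, and a Gaussian state known non-causally at the encoder. One receiver knows the state. The other receiver and the eavesdropper suffer arbitrary linear interference and may hold arbitrary noisy linear measurements of the state, so neither needs to be degraded with respect to the other. Only the input gains are assumed to be ordered, with the informed receiver strongest and the eavesdropper weakest. First, we determine the secrecy capacity region of this channel. Second, we obtain an explicit region for any number of scalar receivers with a common interference, when the eavesdropper is the noisiest terminal and the receivers that know the state, if any, are the least noisy. Third, for this scalar model, we find exactly when the interference makes secrecy free of cost.

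## I. Introduction

Secrecy became a question of information theory with Shannon [1], and a question of channel coding with Wyner [2] and Csiszár and Körner [3]. Gel'fand and Pinsker [4] solved the channel whose state is known in advance at the encoder, and Costa [5] showed that an additive Gaussian state costs nothing. Both lines of work have been carried over to broadcast channels. Steinberg [6] solved the degraded broadcast channel whose state is known to the encoder and to the stronger receiver. The secrecy capacity region of the multi-antenna Gaussian broadcast channel without state is found in [7], [8].

Less is known when a state and an eavesdropper are both present, because the state can then hide the signal and serve as a source of key. For a single receiver, achievable rates are given in [9], [10]. The scalar degraded Gaussian channel is solved to within half a bit in [11] for messages and in [12] for keys. Stronger superposition schemes are developed in [13], [14].

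Our starting point is the work of Le Treust, Zaidi and Lasaulce [15], who introduced the broadcast wiretap channel with asymmetric side information. They gave an inner bound, evaluated it for Gaussian channels, and observed that a strong interference can compensate for the eavesdropper. They gave no converse. We determine the capacity region in two settings.

- **Two vector receivers** (Theorem 4). The input gains are ordered and the stronger receiver knows the state. The linear interference and the noisy side information of the other two terminals are unrestricted.
- **Any number of scalar receivers** (Theorem 5). The interference is common to all terminals, the eavesdropper is the noisiest, and any informed receivers are the least noisy.

The closest earlier converse is that of Watanabe and Oohama [17] for key agreement from Gaussian sources. It combines channel enhancement [16] with an extremal inequality found in [18]. In our problem the encoder also chooses an input that depends on the whole state sequence, and serves a second receiver with it. We handle this through a virtual receiver that observes the state almost exactly and the input at an intermediate quality. It dominates the eavesdropper even when the uninformed receiver does not, and it links the secrecy of one message to the rate of the other. The codes are of the type used in [13].

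Sec. II presents the model and the main result, and Sec. III relates it to earlier work. Sec. IV contains the proof. Sec. V treats scalar channels, and Sec. VI concludes.

## II. Channel model

Logarithms are natural, $\preceq$ is the positive semidefinite order, and $\mathbf I$ is the identity matrix. For $B,\Lambda\succeq0$ we write
$$g(B,\Lambda)=\tfrac12\log\det(\mathbf I+B\Lambda).$$

The channel is
$$Y_1=H_1X+G_1S+W_1,\qquad Y_2=H_2X+G_2S+W_2,\qquad Z=H_3X+G_3S+W_3. \tag{1}$$
All dimensions are finite and arbitrary. The state $S\sim\mathcal N(0,Q)$, with $Q\succ0$, and the standard Gaussian noises $W_k$ are independent and i.i.d. over time. The sequence $S^n$ is known non-causally to the encoder and to decoder 2.

Noisy side information at decoder 1 or at the eavesdropper corresponds to rows of (1) in which $H_k$ vanishes. With $\Gamma_k=H_k^\top H_k$, we assume
$$\Gamma_3\preceq\Gamma_1\preceq\Gamma_2. \tag{2}$$
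No condition is placed on $G_1,G_2,G_3$.

**Definition 1.** An $(n,M_1,M_2)$-code consists of a stochastic encoder $(m_1,m_2,S^n)\mapsto X^n$ and two decoders $Y_1^n\mapsto\hat m_1$ and $(Y_2^n,S^n)\mapsto\hat m_2$. The messages are uniform on sets of sizes $M_1,M_2$, and are independent of each other and of $S^n$. The input satisfies $\frac1n\sum_i\mathbb E\|X_i\|^2\le P$, where $P>0$.

**Definition 2.** A pair $(R_1,R_2)\ge0$ is achievable if some sequence of codes with $n\to\infty$ satisfies
$$\liminf\frac{\log M_k}{n}\ge R_k,\qquad \Pr\big((\hat m_1,\hat m_2)\ne(m_1,m_2)\big)\to0,\qquad \frac{I(m_1,m_2;Z^n)}{n}\to0.$$
The set of achievable pairs is denoted by $\mathcal R$.

### A. Main result

**Definition 3.** Let $\mathcal R_G$ be the set of pairs $(R_1,R_2)\ge0$ such that
$$R_1\le I(V;Y_1)-I(V;Z), \tag{3}$$
$$R_1\le I(U;Y_1)-I(U;S), \tag{4}$$
$$R_1+R_2\le I(U;Y_1)-I(U;S)+I(X;Y_2|U,S) \tag{5}$$
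for some centered jointly Gaussian $(U,X,S)$, independent of the noises, with $\mathbb E\|X\|^2\le P$, and some linear function $V$ of $U$.

The region also has a matrix form. Put $T=(X,S)$ and $\Lambda_k=(H_k\ G_k)^\top(H_k\ G_k)$. Let $J$ be the embedding $x\mapsto(x,0)$, and write $\hat C=JCJ^\top$. Consider matrices with
$$C\succeq0,\qquad \hat C\preceq B\preceq K,$$
where the $S$-block of $K$ is $Q$ and its $X$-block has trace at most $P$. Let $D(B)$ be the $S$-block of $B(\mathbf I+\Lambda_1B)^{-1}$, and set
$$a=g(K,\Lambda_1)-g(B,\Lambda_1)-g(K,\Lambda_3)+g(B,\Lambda_3), \tag{6}$$
$$b=g(K,\Lambda_1)-g(C,\Gamma_1)+\frac12\log\frac{\det D(B)}{\det Q}. \tag{7}$$
Let $\mathcal R_M$ be the set of pairs $(R_1,R_2)\ge0$ that satisfy, for some such $(K,B,C)$,
$$R_1\le\min(a,b),\qquad R_1+R_2\le b+g(C,\Gamma_2). \tag{8}$$

**Theorem 4.** *For the channel (1) under the ordering (2),*
$$\mathcal R=\mathcal R_G=\mathcal R_M.$$
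*The region is unchanged if strong secrecy, $I(m_1,m_2;Z^n)\to0$, is required.*

## III. Interpretation

The variable $U$ is what decoder 1 recovers, and $V$ is the part of it in which decoder 1 has an advantage over the eavesdropper. Any rate of $U$ that cannot be made secret carries encrypted data to decoder 2. No convex hull is needed.

Without the eavesdropper, (3) is redundant and we obtain a Gaussian form of the region of [6]. Taking $H_2=H_1$ and $R_2=0$ gives the secrecy capacity of every single-receiver channel of the form (1) with $\Gamma_3\preceq\Gamma_1$:
$$\max\ \min\{I(V;Y_1)-I(V;Z),\ I(U;Y_1)-I(U;S)\}.$$
The maximum is over the variables of Definition 3, and the choice $V=U$ gives the rate of [10]. This covers channels in which the eavesdropper has less interference, or better side information, than the receiver.

In the two-user Gaussian example of [15], each decoder knows a real-valued state exactly. Such a decoder shares an unlimited key with the encoder, as noted in [12]. Secrecy therefore constrains only a decoder that lacks exact side information. Setting $S_1=0$ in that example, with $N_3>N_1\ge N_2$, gives a special case of both Theorem 4 and Theorem 5.

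## IV. Proof of Theorem 4

We prove $\mathcal R_M\subset\mathcal R_G\subset\mathcal R\subset\mathcal R_M$.

### A. The coding scheme

The next lemma uses the likelihood encoder and soft covering, as in [13], [24]. We write $U^l=(U_0,\dots,U_l)$.

**Lemma 1.** *Let $(U^L,X,S)$ be jointly Gaussian and independent of the noises, with $\mathbb E\|X\|^2\le P$ and $I(U^L;S)<\infty$. Layer $l$ carries a secret message of rate $r_l$, where $r_0=0$, and an open message of rate $o_l$. All messages are uniform and independent, and any layer may be absent. Suppose that numbers $c_l\ge0$ satisfy, for the layers present,*
$$c_0+\dots+c_l>I(U^l;S), \tag{9}$$
$$o_l+c_l>I(U_l;Z|U^{l-1})\qquad(l\ge1). \tag{10}$$
*Then, at an arbitrarily small loss of rate, there are codes in which the secret messages are independent of $Z^n$ up to an exponentially small total variation. A decoder observing $Y$, which may include $S$, recovers layers $0,\dots,l$ provided that*
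$$r_j+o_j+c_j<I(U_j;Y|U^{j-1})\qquad(j\le l). \tag{11}$$
*Any part of an open message that this decoder already knows is not counted in (11).*

*Proof.* The code is built as follows.

- *Code-book.* The index $i_l$ of layer $l$ consists of its two messages and a covering index of rate $c_l$. Draw $u_l^n(i_0,\dots,i_l)$ memorylessly from $P_{U_l|U^{l-1}}$, given the codewords of the earlier layers.
- *Ideal law.* All indices are uniform, and $(X^n,S^n)$ is drawn memorylessly from $P_{XS|U^L}$ given the selected codewords.
- *Encoder.* Given the messages and $s^n$, draw the covering indices and $x^n$ from their conditional distribution under the ideal law.
- *Decoders.* Decode the layers successively.

**Covering estimate.** We use one estimate twice.

For $S^n$, fix all messages and average over the covering indices. The reference law is the true state law, and $I_l=I(U^l;S)$.

For $Z^n$, fix layer 0 and the secret messages, and average over the other indices. The reference law is the output of $P_{Z|U_0}$ with input $u_0^n$, and $I_l=I(U^l;Z|U_0)$.

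In both cases, the rate $\bar c_l$ averaged over up to layer $l$ exceeds $I_l+2\eta$ for some $\eta>0$. Let $\imath_l$ be the log-likelihood ratio of the output given the codewords up to layer $l$, against the reference law. The averaged law has density equal to the mean of $e^{\imath_L}$ over the index tuples.

Delete the terms in which $\imath_l>n(I_l+\eta)$ for some $l$. Their expected mass is exponentially small by Chernoff's bound, because $\imath_l$ is a sum of i.i.d. quadratic functions of Gaussian vectors. For a fixed output, two remaining terms are independent if their tuples differ in the first averaged layer. The pairs that agree exactly up to layer $l$ form a fraction at most $e^{-n\bar c_l}$. For such a pair, the product has mean at most
$$\mathbb E\big[e^{2\imath_l}\mathbf 1\{\imath_l\le n(I_l+\eta)\}\big]\le e^{n(I_l+\eta)}.$$
The variance of the truncated density is thus at most $(L+1)e^{-n\eta}$. Hence the expected total variation from the reference law is exponentially small.

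**Error probability and secrecy.** The estimate for $S^n$ shows that the true and ideal laws are exponentially close. The estimate for $Z^n$ gives secrecy, since its reference law does not depend on the secret messages. Under the ideal law the channel from the codewords to $Y^n$ is memoryless, so (11) gives reliable decoding by the usual random coding bound.

The encoder sends zero in the exponentially unlikely event $\|x^n\|^2>n(P+\eta)$. Adding $\lceil n\eta/P\rceil$ idle uses then meets the power constraint. Markov's inequality provides one code-book with all these properties. ∎

When the strict linear system (9)–(11) has a solution, its solutions are dense among those of the non-strict system. We may then use non-strict inequalities.

**Keys for an informed decoder.** Reserve one channel use with $X=0$, and let $\xi$ be a coordinate of the state in that use. Given the eavesdropper's output, $\xi$ has a density. As $s\to\infty$, the fractional part of $s\xi$ therefore becomes uniform and independent of that output in total variation.

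This gives the encoder and an informed decoder keys of any finite length, with total variation error at most $e^{-n}$. The message of such a decoder is encrypted by a one-time pad and sent as an open message. With ideal keys it is independent of the other messages and of $Z^n$ jointly. All secrecy errors are exponentially small and the messages take $e^{O(n)}$ values, so continuity of conditional entropy gives strong secrecy.

### B. The transmission rates

**The inclusion $\mathcal R_M\subset\mathcal R_G$.** Write $T=V+(X',S')+JX_2$, where $V$, $(X',S')$ and $X_2$ are independent Gaussian vectors with covariances $K-B$, $B-\hat C$ and $C$. The right side of (3) is then $a$.

Put $X_1=X'-\mathbb E[X'|S']$ and $Y'=H_1(X_1+X_2)+W_1$. For some matrix $G'$,
$$Y_1=Y'+(H_1\ G_1)V+G'S'.$$
Following Costa, write $\mathbb E[X_1|Y']=\Phi Y'$ and take $U=(V,\,X_1+\Phi G'S')$. The second component is a linear function of $(V,Y_1)$ plus the error $X_1-\Phi Y'$, which is independent of $(V,S,Y_1)$. Hence
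$$I(S;U,Y_1)=I(S;V,Y_1)=\frac12\log\frac{\det Q}{\det D(B)}.$$
Given $(U,S)$, the only unknown part of $X$ is $X_2$, so $I(X;Y_k|U,S)=g(C,\Gamma_k)$. It follows that
$$I(U;Y_1)-I(U;S)=I(U,S;Y_1)-I(S;U,Y_1)=b.$$
Thus (8) coincides with (3)–(5).

**The inclusion $\mathcal R_G\subset\mathcal R$.** Fix a pair satisfying (3)–(5), and let $\beta=I(U;Y_1)-I(U;S)\ge0$. If $\beta=0$, then $R_1=0$ and we may take $U$ empty. Otherwise we may assume that $U$ has a nonsingular covariance. Choose its coordinates so that
$$\operatorname{Cov}(U|Y_1)=\mathbf I,\qquad \operatorname{Cov}(U|Z)=\operatorname{diag}(d_i).$$
Let $U_1$ collect the coordinates with $d_i>1$, and let $U_0$ collect the others. These two parts are independent given $Y_1$, and also given $Z$. By eigenvalue interlacing,
$$I(V;Y_1)-I(V;Z)\le\frac12\sum_{d_i>1}\log d_i=I(U_1;Y_1|U_0)-I(U_1;Z|U_0).$$
The last expression also equals $I(U_1;Y_1)-I(U_1;Z)$.

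If $I(U_0;Y_1)\le I(U_0;S)$, discard $U_0$. This cannot decrease $I(X;Y_2|U,S)$. It cannot decrease $\beta$ either, because
$$\beta=h(U|S)-h(U|Y_1)\le\sum_{l=0,1}\big[h(U_l|S)-h(U_l|Y_1)\big]$$
and the term $l=0$ is nonpositive. So either $U_0$ is absent or $I(U_0;Y_1)>I(U_0;S)$.

Apply Lemma 1 with total layer rates $y_0=I(U_0;Y_1)$ and $y_1=I(U_1;Y_1|U_0)$, and with $r_1=R_1$. Since $R_1\le\beta$, we can choose
$$c_0\in[I(U_0;S),\,y_0],\qquad c_1\in[0,\,y_1-R_1],\qquad c_0+c_1=I(U;S).$$
The non-strict conditions hold, and an open rate $\beta-R_1$ remains. The strict system is feasible, with zero message rates and each $c_l$ just below $y_l$. Decoder 2 recovers both layers, since by (2) it can simulate $Y_1$ from $(Y_2,S)$.

Finally, if $I(X;Y_2|U,S)>0$, add the layer $U_2=X-\mathbb E[X|U,S]$, which is independent of $(U,S)$. It delivers the open rate $I(X;Y_2|U,S)$ to decoder 2. We meet (10) for this layer by appending to its open message a separate key known to decoder 2. The total open rate is at least $R_2$, and it carries the encrypted $m_2$.

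### C. An extremal inequality

For $B\succeq0$, define
$$A_B(\Lambda)=\Lambda(\mathbf I+B\Lambda)^{-1}=2\nabla_Bg(B,\Lambda).$$
With $A=A_B(\Lambda)$ and $\Theta=\mathbf I+B\Lambda$, we have
$$\Theta^{-1}=\mathbf I-BA,\qquad \Lambda=A(\mathbf I-BA)^{-1},\qquad d\Lambda=\Theta^\top dA\,\Theta. \tag{12}$$
Hence $A_B$ is a bijection, increasing in both directions, from the positive semidefinite cone onto the convex set
$$\mathcal A_B=\{A\succeq0:\ B^{1/2}AB^{1/2}\prec\mathbf I\}.$$

We also need the enhancement identities of [16], in the following form. Suppose $B\succeq B'\succeq0$, $\Psi(B-B')=0$ and $A_{B'}(\Lambda')=A_{B'}(\Lambda)+\Psi$. Then
$$A_B(\Lambda')=A_B(\Lambda)+\Psi,\qquad g(B,\Lambda')-g(B',\Lambda')=g(B,\Lambda)-g(B',\Lambda). \tag{13}$$
Indeed, the matrix
$$\Xi=(\mathbf I+B\Lambda)(\mathbf I+B'\Lambda)^{-1}=\mathbf I+(B-B')A_{B'}(\Lambda)$$
is the same for $\Lambda$ and $\Lambda'$. Moreover $A_B(\Lambda)=A_{B'}(\Lambda)\Xi^{-1}$ and $\Psi\Xi=\Psi$.

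For a sequence $T^n$, let $O_\Lambda^n$ have letters $\Lambda^{1/2}T_i+W_i$, with independent standard Gaussian noise. For $\Omega\succeq0$, observing $O^n_{\Lambda+\Omega}$ is equivalent to observing $O^n_\Lambda$ and $O^n_\Omega$ with independent noises.

**Lemma 2.** *Let $T^n$ have finite second moments, and let $\xi$ be any random variable such that $(T^n,\xi)$ is independent of the noise. Put*
$$\mathcal I(\Lambda)=\tfrac1nI(T^n;O_\Lambda^n|\xi),\qquad \phi(\Lambda)=\mathcal I(\Lambda)-g(B,\Lambda).$$

*(a) Let $0\preceq\Lambda'\preceq\Lambda''$, $w\in[0,1]$, $\Psi\succeq0$ and $\Psi B=0$. If*
$$A_B(\Lambda)=wA_B(\Lambda')+(1-w)A_B(\Lambda'')+\Psi,$$
*then $\phi(\Lambda)\ge w\phi(\Lambda')+(1-w)\phi(\Lambda'')$.*

*(b) If $\frac1n\sum_i\mathbb E[T_iT_i^\top]\preceq B$, then $\phi$ is nonincreasing, and in particular $\phi\le0$.*

Part (a) is a block version, allowing singular matrices, of the inequality used in [17], [18]. We prove it by an estimation argument in the spirit of [20].

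*Proof.* Let $\hat T_i=\mathbb E[T_i|O_\Lambda^n,\xi]$, $e_i=T_i-\hat T_i$ and $\Sigma(\Lambda)=\frac1n\sum_i\mathbb E[e_ie_i^\top]$. We first show that the symmetric matrix
$$\Upsilon(\Lambda)=\Theta\,\Sigma(\Lambda)\,\Theta^\top-\Theta B$$
is nonincreasing in $\Lambda$.

Increase $\Lambda$ by $\Omega\succeq0$, so that $\Theta$ becomes $\Theta'=\Theta+B\Omega$. The additional observation is $O_i'=\Omega T_i+\Omega^{1/2}W_i'$. The estimator $\hat T_i+\Theta'^{-1}B(O_i'-\Omega\hat T_i)$ has an error $e_i'$ satisfying
$$\Theta'e_i'=\Theta e_i-B\Omega^{1/2}W_i'.$$
Therefore
$$\Theta'\Sigma(\Lambda+\Omega)\Theta'^\top\preceq\Theta\Sigma(\Lambda)\Theta^\top+B\Omega B.$$
Since $\Theta'B=\Theta B+B\Omega B$, the claim follows.

The I-MMSE identity [19] states that, for a vector $X$ with finite second moment,
$$\frac{d}{ds}I(X;\sqrt sX+W)=\frac12\,\mathbb E\big\|X-\mathbb E[X|\sqrt sX+W]\big\|^2.$$
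Applied conditionally on $(O^n_\Lambda,\xi)$, it gives
$$\tfrac12\operatorname{tr}\big(\Omega\Sigma(\Lambda+\Omega)\big)\le\mathcal I(\Lambda+\Omega)-\mathcal I(\Lambda)\le\tfrac12\operatorname{tr}\big(\Omega\Sigma(\Lambda)\big). \tag{14}$$

Consider a segment $A_B(\Lambda_s)=A+s\Delta$ in $\mathcal A_B$, with $\Delta\succeq0$. Along it $\Sigma$ is monotone, hence continuous outside a countable set. By (12) and (14), $\phi(\Lambda_s)$ is Lipschitz and, almost everywhere,
$$\frac d{ds}\phi(\Lambda_s)=\frac12\operatorname{tr}\big(\Delta\,\Upsilon(\Lambda_s)\big).$$
This derivative is nonincreasing, so $\phi$ is concave along the segment. That proves (a) for $\Psi=0$. Adding $\Psi$ can only increase $\mathcal I$, and it leaves $g=-\frac12\log\det(\mathbf I-BA)$ unchanged.

In (b), $\Upsilon\preceq\Upsilon(0)=\Sigma(0)-B\preceq0$, so the derivative is nonpositive. ∎

### D. The converse

Let $(R_1,R_2)\in\mathcal R$. Along a subsequence of the codes, $\frac1n\sum_i\mathbb E[T_iT_i^\top]$ converges to a matrix $K_\infty$. Its $S$-block is $Q$ and its $X$-block has trace at most $P$.

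**A receiver that dominates the eavesdropper.** Let $\Pi$ be the projection on the state coordinates. Fix a large $\gamma$ and put
$$K=K_\infty+\gamma^{-1}\mathbf I,\qquad \Lambda_\gamma=(1+\gamma^{-1/2})\Lambda_1+\gamma\Pi,\qquad s_\gamma=\tfrac12\log\det(\mathbf I+\gamma Q).$$
For large $n$, the average second moment of $T_i$ is at most $K$.

Since $\Gamma_3\preceq\Gamma_1$, we have $\|H_3x+G_3s\|\le\|H_1x+G_1s\|+c\|s\|$, where $c=\|G_1\|+\|G_3\|$. Squaring gives
$$\Lambda_3\preceq(1+\gamma^{-1/2})\Lambda_1+(1+\gamma^{1/2})c^2\,\Pi.$$
Thus $\Lambda_3\preceq\Lambda_\gamma$ for large $\gamma$.

**A finite-dimensional problem.** On the compact convex set $\{C\succeq0,\ \hat C\preceq B\preceq K\}$, define $a$ by (6) and put
$$b_\gamma=g(K,\Lambda_1)-g(B,\Lambda_1)+g(B,\Lambda_\gamma)-g(\hat C,\Lambda_\gamma)-s_\gamma,$$
$$f_1=a-R_1,\qquad f_2=b_\gamma-R_1,\qquad f_3=b_\gamma+g(C,\Gamma_2)-R_1-R_2.$$
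Let $(B,C)$ maximize $\min_if_i$. We show that the maximum is nonnegative.

No feasible direction increases all the minimal $f_i$ to first order. By the minimax theorem, there are weights $w_i\ge0$, of sum one and supported on these $f_i$, such that $(B,C)$ maximizes the linearization of $\sum_iw_if_i$.

Put $\mu=w_2+w_3$. The feasible set has an interior point because $K\succ0$. Semidefinite duality therefore gives $\Psi_0,\Psi_1,\Psi_2\succeq0$ such that
$$A_B(\Lambda_1)+\Psi_0=w_1A_B(\Lambda_3)+\mu A_B(\Lambda_\gamma)+\Psi_1, \tag{15}$$
$$J^\top\big(\mu A_{\hat C}(\Lambda_\gamma)+\Psi_1\big)J=w_3A_C(\Gamma_2)+\Psi_2, \tag{16}$$
$$\Psi_0(K-B)=0,\qquad \Psi_1(B-\hat C)=0,\qquad \Psi_2C=0.$$

**The virtual receivers.** Assume first that $\mu>0$. A matrix $A\succeq0$ lies in $\mathcal A_{\hat C}$ exactly when $J^\top AJ\in\mathcal A_C$. By (16), we can therefore define $\Lambda_*$ through
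$$A_{\hat C}(\Lambda_*)=A_{\hat C}(\Lambda_\gamma)+\Psi_1/\mu.$$
Then $\Lambda_*\succeq\Lambda_\gamma\succeq\Lambda_3$. Its input block $\Gamma_*=J^\top\Lambda_*J$ satisfies $g(C,\Gamma_*)=g(\hat C,\Lambda_*)$ and
$$A_C(\Gamma_*)=J^\top A_{\hat C}(\Lambda_*)J=\frac{w_3}\mu A_C(\Gamma_2)+\frac{\Psi_2}\mu. \tag{17}$$
By (13) and (15), we can also define $\tilde\Lambda$ through
$$A_B(\tilde\Lambda)=A_B(\Lambda_1)+\Psi_0=w_1A_B(\Lambda_3)+\mu A_B(\Lambda_*). \tag{18}$$
It dominates both $\Lambda_1$ and $\Lambda_3$.

**The constraints on the code.** Define
$$\mathcal I_0(\Lambda)=\tfrac1nI(T^n;O_\Lambda^n),\qquad \mathcal I_1(\Lambda)=\tfrac1nI(T^n;O_\Lambda^n|m_1),\qquad \mathcal I_2(\Gamma)=\tfrac1nI(X^n;O_\Gamma^n|m_1,S^n),$$
where $O^n_\Gamma$ is an observation of $X^n$ alone. Note that $\mathcal I_0(\Lambda)-\mathcal I_1(\Lambda)=\frac1nI(m_1;O^n_\Lambda)$. Fano's inequality, data processing and secrecy give
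$$R_1\le\mathcal I_0(\tilde\Lambda)-\mathcal I_1(\tilde\Lambda)+o(1),\qquad R_2\le\mathcal I_2(\Gamma_2)+o(1),\qquad \mathcal I_0(\Lambda_3)-\mathcal I_1(\Lambda_3)=o(1). \tag{19}$$
The state is i.i.d. and independent of $m_1$, and $\Lambda_*\succeq\gamma\Pi$. The chain rule therefore gives
$$\mathcal I_1(\Lambda_*)=\tfrac1nI(S^n;O^n_{\Lambda_*}|m_1)+\mathcal I_2(\Gamma_*)\ge s_\gamma+\mathcal I_2(\Gamma_*). \tag{20}$$

Now apply Lemma 2 three times. Part (b), with $w_1\le1$, gives
$$\mathcal I_0(\tilde\Lambda)-g(K,\tilde\Lambda)\le w_1\big[\mathcal I_0(\Lambda_3)-g(K,\Lambda_3)\big]. \tag{21}$$
Part (a), applied to (18), gives
$$\mathcal I_1(\tilde\Lambda)-g(B,\tilde\Lambda)\ge w_1\big[\mathcal I_1(\Lambda_3)-g(B,\Lambda_3)\big]+\mu\big[\mathcal I_1(\Lambda_*)-g(B,\Lambda_*)\big]. \tag{22}$$
Part (a), applied to (17) with endpoints $0$ and $\Gamma_2$, gives
$$\mu\big[\mathcal I_2(\Gamma_*)-g(C,\Gamma_*)\big]\ge w_3\big[\mathcal I_2(\Gamma_2)-g(C,\Gamma_2)\big]. \tag{23}$$
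Combining (19)–(23) and letting $n\to\infty$, we obtain
$$\begin{aligned}R_1+w_3R_2\le{}&g(K,\tilde\Lambda)-g(B,\tilde\Lambda)-w_1\big[g(K,\Lambda_3)-g(B,\Lambda_3)\big]\\&+\mu\big[g(B,\Lambda_*)-g(\hat C,\Lambda_*)-s_\gamma\big]+w_3\,g(C,\Gamma_2).\end{aligned}$$
By (13), we may replace $\tilde\Lambda$ by $\Lambda_1$ and $\Lambda_*$ by $\Lambda_\gamma$ on the right. The inequality then reads $\sum_iw_if_i\ge0$, that is, $\min_if_i\ge0$.

If $\mu=0$, then (16) gives $\operatorname{tr}(\Psi_1B)=\operatorname{tr}(\Psi_1\hat C)=\operatorname{tr}(\Psi_2C)=0$, so $\Psi_1B=0$. Define $\tilde\Lambda$ through
$$A_B(\tilde\Lambda)=A_B(\Lambda_1)+\Psi_0=A_B(\Lambda_3)+\Psi_1.$$
Lemma 2 gives (21) and (22) with $w_1=1$ and no $\mu$-term. The same conclusion follows.

**The limit $\gamma\to\infty$.** Pass to a subsequence along which the maximizers converge. Let $\Lambda_1'=(1+\gamma^{-1/2})\Lambda_1$, and let $D'(B)$ be the $S$-block of $B(\mathbf I+\Lambda_1'B)^{-1}$. Then
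$$e^{2[g(B,\Lambda_\gamma)-g(B,\Lambda_1')-s_\gamma]}=\frac{\det(\gamma^{-1}\mathbf I+D'(B))}{\det(\gamma^{-1}\mathbf I+Q)}\longrightarrow\frac{\det D(B)}{\det Q}.$$
Also $g(\hat C,\Lambda_\gamma)\to g(C,\Gamma_1)$. Hence $b_\gamma\to b$, and the limit satisfies (8) with $K=K_\infty$. This proves Theorem 4. ∎

## V. The case of scalar channels with many receivers

Consider the channel
$$Y_k=X+S+W_k\quad(1\le k\le L),\qquad Z=X+S+W_E. \tag{24}$$
The state has variance $Q>0$, and the Gaussian noises have variances
$$N_E>N_1\ge\dots\ge N_L>0.$$
Decoders $1,\dots,\ell$ have no side information, and decoders $\ell+1,\dots,L$ know $S^n$, where $0\le\ell\le L$. Definitions 1 and 2 extend directly, with all messages jointly secret.

For a correlation coefficient $\rho$ and a virtual noise level $t\in[0,N_E)$, put
$$p=(1-\rho^2)P,\qquad v_0=P+Q+2\rho\sqrt{PQ},\qquad \kappa(t)=\frac{(p+t)(v_0+N_E)}{v_0+t},$$
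$$\nu_k(t)=\min(N_k,t)+\mathbf 1\{k\le\ell\}\,\kappa(t)\,\frac{(N_k-t)^+}{N_E-N_k}.$$

**Theorem 5.** *A tuple $(R_1,\dots,R_L)\ge0$ is achievable for this channel if and only if there is $\rho\in[0,1]$ such that*
$$\sum_{k=1}^L\nu_k(t)\,(e^{2R_k}-1)\,e^{2(R_1+\dots+R_{k-1})}\le p\qquad\text{for all }t\in[0,N_E). \tag{25}$$

The left side of (25) is the value $x_0$ produced by the recursion
$$x_L=0,\qquad x_{k-1}+\nu_k=e^{2R_k}(x_k+\nu_k). \tag{26}$$

### A. Proof of the converse

The argument extends that of Bergmans [23]. Costa's entropy power inequality was used earlier for secrecy problems without state [22].

Along a subsequence, $\frac1n\sum_i\mathbb E[X_iS_i]\to\rho\sqrt{PQ}$ for some $\rho\in[-1,1]$. It suffices to prove (25) for this $\rho$ and $t>0$. Indeed, replacing $\rho$ by $|\rho|$ cannot increase $\kappa$, and the case $t=0$ then follows by continuity.

Let $Y^n(u)=X^n+S^n+\sqrt u\,W^n$, with standard Gaussian noise, and define
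$$\mathsf N_k(u)=\frac1{2\pi e}\exp\Big(\frac2nh\big(Y^n(u)\,\big|\,m_1,\dots,m_k\big)\Big).$$
Define $\mathsf N_k'(u)$ in the same way, conditioning also on $S^n$. These quantities are bounded. For fixed $t$ we use finitely many values of $u$, so we pass to limits along a further subsequence. The limits have the following properties.

1. By Fano's inequality, $\mathsf N'_{k-1}(u)\ge e^{2R_k}\mathsf N_k'(u)$ for $0<u\le N_k$. For $k\le\ell$, the same holds for $\mathsf N$.
2. By secrecy, all the $\mathsf N_k(N_E)$ have a common value $E\le v_0+N_E$.
3. By the conditional entropy power inequality, $\mathsf N_k(u)-u$ and $\mathsf N_k'(u)-u$ are nonnegative and nondecreasing.
4. The entropy power of a vector plus $\sqrt u\,W^n$ is concave in $u$ [21]. Hence $\mathsf N_k$ is concave, being a geometric mean of positive concave functions.
5. We have $\mathsf N_k(t)\ge\mathsf N_k'(t)\,(v_0+t)/(p+t)$.

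For property 5, note that
$$\tfrac12\log\frac{\mathsf N_k(t)}{\mathsf N'_k(t)}=\tfrac1nI\big(S^n;Y^n(t)\,\big|\,m_1,\dots,m_k\big)\ge\tfrac1nI\big(S^n;Y^n(t)\big).$$
A scalar multiple of $Y^n(t)$ estimates $S^n$ with limiting mean square error at most $Q(p+t)/(v_0+t)$ per letter, which gives the bound.

Let $1,\dots,r$ be the uninformed receivers with $N_k>t$. For $k>r$ we have $\nu_k=\min(N_k,t)$. Properties 1 and 3 give, by downward induction on $k>r$,
$$\mathsf N'_{k-1}(u)\ge x_{k-1}+u\qquad(u\ge\nu_k).$$
Thus $\mathsf N_r'(t)\ge x_r+t$, which also holds when $r=L$. By properties 2 and 5,
$$\mathsf N_r(t)/E\ge(x_r+t)/\kappa(t).$$

Let $\lambda_x$ be the affine function with $\lambda_x(t)=(x+t)/\kappa(t)$ and $\lambda_x(N_E)=1$. For $k\le r$,
$$\lambda_x(N_k)=\frac{N_E-N_k}{(N_E-t)\,\kappa(t)}\,(x+\nu_k).$$
By concavity, if $\mathsf N_k/E\ge\lambda_{x_k}$ at a point $u<N_E$, the same holds on $[u,N_E]$. Starting from $k=r$ and $u=t$, property 1 gives successively
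$$\mathsf N_{k-1}(N_k)/E\ge e^{2R_k}\lambda_{x_k}(N_k)=\lambda_{x_{k-1}}(N_k).$$
So $\mathsf N_0(u)/E\ge\lambda_{x_0}(u)$ at some $u<N_E$. On the other hand, properties 2 and 3 give
$$\frac{\mathsf N_0(u)}E\le1-\frac{N_E-u}{E}\le\frac{v_0+u}{v_0+N_E}=\lambda_p(u).$$
Hence $x_0\le p$. ∎

### B. Proof of achievability

If $p=0$, all the rates vanish. Otherwise, reduce the rates slightly so that (25) is strict. Take $X=\rho\sqrt{P/Q}\,S+X'$, with $X'\sim\mathcal N(0,p)$ independent of $S$, and put $p_0=p$.

**One layer.** Given the first $k-1$ layers, the unknown part of $X+S$ has variance $v_{k-1}$. It is the sum of an unused part of $X'$, of variance $p_{k-1}$, and an independent nonzero multiple $S_{k-1}$ of $S-\mathbb E[S|U^{k-1}]$.

Split off from the unused input an independent component $X_k$ of variance $\delta=p_{k-1}-p_k$. The layer *designed for noise $t$* is
$$U_k=X_k+\alpha S_{k-1},\qquad \alpha=\frac{\delta}{p_{k-1}+t}.$$
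It is absent if $\delta=0$. Below we always have $p_k+t>0$. Since $X_k+S_{k-1}=U_k+(1-\alpha)S_{k-1}$, Gaussian conditioning gives
$$\frac{(p_k+t)^2}{v_k-p_k}=\frac{(p_{k-1}+t)^2}{v_{k-1}-p_{k-1}}+\delta.$$
The layer therefore leaves unchanged the number
$$\psi=\frac{(p_k+t)^2}{v_k-p_k}+p_k+2t,\qquad\text{equivalently}\qquad \frac1{\psi-t}=\frac1{p_k+t}-\frac1{v_k+t}. \tag{27}$$
For fixed variances, $\psi$ increases with $t$.

Put $i_k(N)=\frac12\log\frac{v_{k-1}+N}{v_k+N}$. This is the information about $U_k$, given $U^{k-1}$, at an uninformed terminal with noise $N$. Using (27),
$$I(U_k;S|U^{k-1})=\frac12\log\Big(1+\frac{\alpha^2(v_{k-1}-p_{k-1})}{\delta}\Big)=i_k(\psi)=i_k(t)-\frac12\log\frac{p_{k-1}+t}{p_k+t}. \tag{28}$$
The state thus acts as one more receiver, with noise $\psi$. If $N_k<\psi$, Lemma 1 shows that the layer delivers to receivers $k,\dots,L$:

- the secret rate $i_k(N_k)-\max\{i_k(\psi),i_k(N_E)\}$;
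- the open rate $(i_k(N_E)-i_k(\psi))^+$.

For $t=N_k$ we have $\psi>N_k$, and these two rates add up to Costa's rate $\frac12\log\frac{p_{k-1}+N_k}{p_k+N_k}$.

At the initial variances $(p,v_0)$, the equation $\psi=N_E$ is solved by $t=\tau$, where
$$\tau=\sqrt{(v_0-p)(v_0+N_E)}-v_0<N_E. \tag{29}$$

**The outer layers.** Fix $t\ge0$ and $r\le\ell$ such that $N_k\ge t$ for $k\le r$. Run the recursion (26) forward from $\bar x_0=p$. By (25), $\bar x_k>x_k\ge0$. For $k\le r$, define $v_k\in(-t,v_0]$ by
$$\bar x_k+t=\kappa(t)\,\frac{v_k+t}{v_k+N_E}.$$
For $j\in\{k-1,k\}$ we then have
$$\bar x_j+\nu_k=\kappa(t)\,\frac{N_E-t}{N_E-N_k}\cdot\frac{v_j+N_k}{v_j+N_E}.$$
Consequently
$$R_k=i_k(N_k)-i_k(N_E)\qquad(k\le r). \tag{30}$$
In particular, $v_1,\dots,v_r$ do not depend on $t$.

Design layers $1,\dots,r$ for noise $t$, with $p_k$ determined from $v_k$ by (27). This is possible whenever $p_r\ge0$. If $t\ge\tau$, these layers deliver the secret rates (30) and the total open rate
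$$o=\sum_{k\le r}\big[i_k(N_E)-i_k(\psi)\big]\ge0.$$
For $t\le\tau$ the same expression is nonpositive. Put $F(t)=\kappa(t)(v_r+t)/(v_r+N_E)$, so that $F(t)=\bar x_r+t$. By (27) and (28),
$$F(t)=e^{2o}(p_r+t),\qquad \frac{F'(t)}{F(t)}=\frac1{p+t}-\frac1{v_0+t}+\frac1{v_r+t}=\frac1{p_r+t}. \tag{31}$$
Set $N_{L+1}=0$. There are two cases.

**Case 1: $\tau\ge N_{\ell+1}$.** Take $t=\tau$, and let $r$ count the receivers with $N_k>\tau$. Then $o=0$ and $p_r=\bar x_r>0$.

For $k>r$, design layer $k$ for noise $N_k$, with $p_k=\bar x_k$. Its Costa rate is $R_k$. The design noises do not increase from one layer to the next, so $\psi$ stays at most $N_E$. The whole rate of each layer is therefore secret. This case uses (25) only at $t=\tau$.

**Case 2: $\tau<N_{\ell+1}$.** Take $r=\ell$, and put $f(t)=x_\ell(t)+t$. Then $f<F$ on $[0,N_{\ell+1}]$. For an informed receiver $j$ and $t\in[N_{j+1},N_j]$,
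$$f(t)=e^{2(R_{\ell+1}+\dots+R_j)}(x_j+t),$$
and $x_j$ is constant on this interval. So $f$ is concave, its slopes are at least one, and $f(0)=0$.

Choose $t$ as the largest minimizer of $F-f$ on $[0,N_{\ell+1}]$. By (31), $F'\le1$ to the left of $\tau$, so $t\ge\tau$. First-order optimality and the concavity of $f$ give $F'(t)(u-t)\ge f(u)-f(t)$ on the interval. Using (31) again,
$$f(u)\le e^{2o}(p_\ell+u)\qquad(0\le u\le N_{\ell+1}). \tag{32}$$
At $u=0$ this shows $p_\ell\ge0$, so the outer layers exist.

Encrypt the messages of the informed receivers. Use the open rate $o$ for these ciphertexts, in the order $\ell+1,\ell+2,\dots$. If some data remain, let $j$ be the first receiver that is not completely served. By (26), layers designed for the noises $N_j,\dots,N_L$ carry the remaining rates with power $e^{-2o}f(N_j)-N_j$. By (32), this is at most $p_\ell$. ∎

### C. A closed form, and when the interference makes secrecy free

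**Corollary 6.** *Suppose that no decoder of (24) knows the state. The secrecy capacity region is the union, over $\rho\in[0,1]$ with $\tau\ge0$, of the capacity regions of ordinary Gaussian broadcast channels with power $(1-\rho^2)P$ and noise variances*
$$N_k+\frac{\big((N_k-\tau)^+\big)^2}{N_E-N_k},\qquad k=1,\dots,L,$$
*where $\tau$ is given by (29).*

*Proof.* If $\tau\ge0$, Case 1 shows that (25) at $t=\tau$ is sufficient, and the converse shows that it is necessary. By (27), $\kappa(\tau)=N_E-\tau$, which gives the stated value of $\nu_k(\tau)$.

If $\tau<0$, divide (25) at $t=0$ by $p$. The result depends on $\rho$ only through $v_0$, and it weakens as $\rho$ increases. We may therefore increase $\rho$ until $\tau=0$. This happens before $\rho=1$, where $\tau>0$. ∎

For a given $\rho$, receivers whose noise is below $\tau$ pay nothing for secrecy, and the others pay a quadratic penalty in noise. The case $L=1$ is the channel of [9], [11].

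**Corollary 7.** *For the channel (24) with $\ell\ge1$, the secrecy capacity region equals the capacity region without eavesdropper if and only if*
$$Q\,(N_E-P-2N_1)\ge(P+N_1)^2.$$

*Proof.* Without the eavesdropper, the region is that of the ordinary broadcast channel with power $P$. Costa layers achieve it, and revealing $S^n$ to all decoders gives the converse.

The stated condition says that $\tau\ge N_1$ at $\rho=0$. If it holds, Case 1 achieves this whole region securely. Conversely, suppose that $R_1=\frac12\log(1+P/N_1)$ is securely achievable. Corollary 6 with $L=1$ then forces $\rho=0$ and $\tau\ge N_1$. ∎

For one receiver, the sufficiency of this condition is due to [9]. The necessity limits the effect observed in [15] once a receiver is uninformed. When $N_E\le P+2N_1$, no interference power compensates fully for the eavesdropper.

## VI. Conclusion

We have determined the secrecy capacity region for two families of Gaussian broadcast channels with a state known at the encoder. The first has two vector receivers, ordered input gains and an informed stronger receiver, with arbitrary linear interference and noisy side information elsewhere. The second has any number of scalar receivers, a common interference and a noisier eavesdropper, with the informed receivers least noisy. In both families layered Gaussian codes are optimal, and the converse passes through a virtual receiver.

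The capacity results do not cover an informed receiver that is weaker than an uninformed one, or an eavesdropper with the better input gain. In the first of these cases $\mathcal R_M$ remains an outer bound, because Sec. IV-D uses only $\Gamma_3\preceq\Gamma_1$.
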